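# PAC-Bayesian Stochastic Model Selection by Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

McAllester's PAC-Bayesian theorem bounds the loss of a stochastically selected model by its training loss plus a square-root penalty in the KL-divergence between posterior and prior. The usual short proof derives a tail bound for the gap between true and training loss, integrates it to control an exponential moment of the squared gap, and applies Jensen's inequality twice. This paper gives a self-contained proof with no tail bound, no integral to evaluate, and one use of Jensen's inequality. The omitted steps are replaced by rounding one number up to an integer. Rounding to the nearest integer instead halves the logarithmic dependence on the sample size.

**Keywords:** PAC-Bayesian Learning, Stochastic Model Selection, KL-Divergence, Hoeffding's Lemma.

## 1 Introduction

A PAC-Bayesian guarantee lets a learner express its preferences among models as a prior $P$, and remains valid however poorly that prior matches the data. The guarantee is easiest to obtain for a countable class of concepts. Write $l(c)$ for the true loss of a concept $c$ and $\hat l(c,S)$ for its loss on a sample $S$ of size $m$. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, every concept satisfies

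$$l(c)\le \hat l(c,S)+\sqrt{\frac{\ln\frac1{P(c)}+\ln\frac1\delta}{2m}}. \tag{1}$$

The main theorem of McAllester [12, Theorem 1] covers arbitrary classes, and learners that draw their concept at random from a posterior $Q$. It says that, with probability at least $1-\delta$, every posterior satisfies

$$l(Q)\le \hat l(Q,S)+\sqrt{\frac{D(Q\|P)+\ln\frac1\delta+\ln m+2}{2m-1}}. \tag{2}$$

Formula (2) limits the *square* of the scaled gap $G=\sqrt m\,(l(Q)-\hat l(Q,S))$. Independence of the sample points, on the other hand, is easy to exploit only for exponents that are *linear* in the gap. Existing proofs spend most of their effort getting from one to the other. Here that is done by the identity

$$4jG-2j^2=2G^2-2(G-j)^2. \tag{3}$$

The left side is linear in $G$, and for $j=\lceil G\rceil$ it is within $2$ of $2G^2$. When $G$ is positive, this $j$ is one of $1,\dots,m$. Allowing for $m$ values of $j$ costs $\ln m$ and rounding costs $2$, which gives exactly the numerator of (2).

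Section 2 states the results, Section 3 compares the argument with earlier ones, and Sections 4 and 5 contain the proofs.

## 2 Summary of the Main Results

We keep the notation of [12]. Let $P$ be a probability measure on a concept class $\mathcal C$ and let $D$ be a probability measure on an instance space $\mathcal X$. Either space may be uncountable. The loss $l:\mathcal C\times\mathcal X\to[0,1]$ is any jointly measurable function. The sample $S=(x_1,\dots,x_m)$ consists of $m\ge1$ independent draws from $D$, and

$$l(c)=E_{x\sim D}\,l(c,x),\qquad \hat l(c,S)=\frac1m\sum_{i=1}^m l(c,x_i).$$

For a probability measure $Q$ on $\mathcal C$, the averages of these quantities over $c\sim Q$ are written $l(Q)$ and $\hat l(Q,S)$. The divergence $D(Q\|P)\in[0,\infty]$ equals $E_{c\sim Q}\ln\frac{dQ}{dP}(c)$ when the density exists, and is infinite otherwise. For $\delta\in(0,1]$, the expression $\forall^\delta S\ \Phi(S)$ means that $\Phi$ holds on a set of samples of probability at least $1-\delta$.

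The first result is McAllester's theorem. The proof happens to give the denominator $2m$, from which (2) follows at once.

**Theorem 1** *For every prior $P$ and every measurable loss with values in $[0,1]$, with $Q$ ranging over all probability measures on $\mathcal C$,*

$$\forall^\delta S\ \ \forall Q\quad l(Q)\le \hat l(Q,S)+\sqrt{\frac{D(Q\|P)+\ln\frac1\delta+\ln m+2}{2m}}.$$

The second result comes from rounding more carefully in the same argument.

**Theorem 2** *In the same setting, let $n$ be the integer nearest to $\sqrt m$. Then*

$$\forall^\delta S\ \ \forall Q\quad l(Q)\le \hat l(Q,S)+\sqrt{\frac{D(Q\|P)+\ln\frac1\delta+\ln n+\frac12}{2m}}.$$

*Moreover, $\ln n+\frac12<\ln(2\sqrt m)$ for every $m\ge1$.*

## 3 Related Work

The proof in [12] bounds an exponential moment of the squared gap, solves a finite-dimensional optimization problem by the Kuhn-Tucker conditions, and passes to a limit. Seeger [14] showed that convex duality makes the last two steps unnecessary. The tool is the change of measure inequality of Donsker and Varadhan [5], which amounts to one application of Jensen's inequality. Formula (5) below is an instance of it.

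The shortest complete proof of (2) that I know in the literature is Audibert's [2, Appendix B], which follows Seeger. Traced back to first principles, it has six steps.

1. Prove Hoeffding's lemma [8] on the moment generating function of a bounded variable.
2. Derive a tail bound, by applying Markov's inequality and optimizing a parameter.
3. Write an exponential moment of the squared positive part of the gap as an integral of tail probabilities, and evaluate the resulting improper integral.
4. Average over the prior and apply Markov's inequality.
5. Change measure from the prior to the posterior.
6. Apply Jensen's inequality again to move the square outside the posterior average.

The proof given here keeps steps 1, 4 and 5. It replaces steps 2, 3 and 6 by identity (3) and the fact that $|G-\lceil G\rceil|\le1$.

A variant of the standard proof averages the linear exponent against a Gaussian distribution on its slope. This underlies the sub-Gaussian bound of Hellström and Durisi [7] and the method of mixtures used by Kuzborskij and Szepesvári [9]. It avoids the tail bound, but one must choose a variance and evaluate a Gaussian integral. The sum in Section 4 is a discrete mixture that never has to be evaluated, since only one of its terms is used.

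Another route bounds the binary KL-divergence between $\hat l(Q,S)$ and $l(Q)$ [14, 11]. Reaching (2) in this way takes a binomial moment calculation, a reduction from $[0,1]$-valued to two-valued losses, joint convexity of the divergence, and Pinsker's inequality. Using Stirling's formula as well, Maurer [11] obtained the term $\ln(2\sqrt m)$ for $m\ge8$. Theorem 2 recovers the resulting square-root upper bound without these tools. It does not recover the stronger binary KL statement, and Maurer's finer estimate has a better constant for large $m$.

Guarantees that are linear in the gap, with a slope $\lambda$ fixed in advance, go back to Catoni [4]. Making such a guarantee hold over a grid of parameters is an established technique [10, 4], and the present proof is a case of it. With a geometric grid of ratio $\alpha>1$, van Erven [6] loses a factor $\alpha$ on the divergence, and Seldin et al. [15] lose a factor $(1+\alpha)/2$ on the square root. Alquier [1, Theorem 2.4 and its discussion] also considers an arithmetic grid, at a cost of $\ln m$, with the bound expressed as a minimum over $\lambda$.

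The closest earlier argument is that of Rodríguez-Gálvez, Thobaben and Skoglund [13], who also discretize without losing the leading constant. They split the samples into events according to the size of the divergence, optimize $\lambda$ on each event, and must also provide for arbitrarily large divergences. Here the quantity rounded is the gap. The learner cannot observe the gap, but this is harmless because $j$ does not appear in the conclusion. The gap is bounded, so no overflow case arises. By (3) it is itself the best real value of $j$, so there is nothing to optimize.

The contribution of this paper is this choice, together with the grid $\lambda=4j\sqrt m$ that it dictates. I have not seen (2) proved in this way. All the other ingredients are standard.

## 4 Proof of Theorem 1

For a concept $c$ and a positive integer $n$, define the following functions of the sample.

$$g(c)=\sqrt m\,\bigl(l(c)-\hat l(c,S)\bigr),\qquad Z_n=\sum_{j=1}^n E_{c\sim P}\;e^{4jg(c)-2j^2}.$$

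The randomness of the sample enters only through the next lemma. Its proof includes the usual proof of Hoeffding's lemma [8, 3], so that nothing is left to a citation.

**Lemma 1** *For each positive integer $n$ we have $\ \forall^\delta S\ \ Z_n\le n/\delta$.*

**Proof:** Fix $c$. Let $Y=l(c)-l(c,x)$ with $x\sim D$, and let $\psi(t)=\ln E\,e^{tY}$. Since $Y$ is bounded with mean zero, $\psi$ is smooth and $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(t)$ is the variance of $Y$ when $D$ is reweighted by the density $e^{tY-\psi(t)}$. This variance is at most $1/4$, because $Y$ always lies within $1/2$ of the constant $l(c)-1/2$. Hence $\psi(t)\le t^2/8$ for all real $t$.

Now $\sqrt m\,g(c)$ is a sum of $m$ independent copies of $Y$, so

$$E_S\,e^{4jg(c)}=e^{m\psi(4j/\sqrt m)}\le e^{2j^2}. \tag{4}$$

Exchanging $E_S$ with $E_{c\sim P}$, which is allowed for a nonnegative integrand, gives $E_S Z_n\le n$. Markov's inequality completes the proof. □

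To prove Theorem 1, take $n=m$ and fix a sample with $Z_n\le n/\delta$. This condition does not involve the posterior. Let $Q$ be any posterior and put

$$G=E_{c\sim Q}\,g(c)=\sqrt m\,\bigl(l(Q)-\hat l(Q,S)\bigr)\le\sqrt m.$$

We may assume that $G>0$ and $D(Q\|P)<\infty$, since otherwise the bound is trivial. The density $q=dQ/dP$ then exists and is positive $Q$-almost surely. For each $j\in\{1,\dots,n\}$, identity (3) and Jensen's inequality give

$$
\begin{aligned}
2G^2-2(G-j)^2-D(Q\|P)&=E_{c\sim Q}\ln\frac{e^{4jg(c)-2j^2}}{q(c)}\\
&\le\ln E_{c\sim Q}\frac{e^{4jg(c)-2j^2}}{q(c)}\ \le\ \ln Z_n\ \le\ \ln\frac n\delta .
\end{aligned}\tag{5}
$$

The middle inequality holds because the last expectation is the $j$th term of $Z_n$ restricted to the set where $q>0$.

Choose $j=\lceil G\rceil$. Then $1\le j\le m$ and $(G-j)^2\le1$, so

$$2G^2\le D(Q\|P)+\ln\frac1\delta+\ln m+2 .$$

Dividing by $2m$ and taking square roots proves Theorem 1. □

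## 5 Proof of Theorem 2

Take $n=\lfloor\sqrt m+\frac12\rfloor$ in Lemma 1 and fix a sample with $Z_n\le n/\delta$. The bound is trivial if $G<\frac12$ or $D(Q\|P)=\infty$. Otherwise choose $j=\lfloor G+\frac12\rfloor$. Then $1\le j\le n$ and $(G-j)^2\le\frac14$, so (5) gives

$$2G^2\le D(Q\|P)+\ln\frac1\delta+\ln n+\frac12 ,$$

which is the first claim.

For the second claim, $m$ is an integer with $m\ge(n-\frac12)^2$, and therefore

$$m\ \ge\ n^2-n+1\ =\ \tfrac34n^2+\left(\tfrac n2-1\right)^2\ \ge\ \tfrac34n^2 .$$

Thus $en^2<3n^2\le4m$, and taking logarithms gives $\ln n+\frac12<\ln(2\sqrt m)$. □

Although (2) is one-sided, the proof in [12] also bounds $E_{c\sim Q}|l(c)-\hat l(c,S)|$. The present argument does the same if $g$ is replaced by $|g|$ throughout. Formula (4) for $j$ and $-j$ then gives $E_S Z_n\le2n$, and the remaining steps yield

$$\forall^\delta S\ \ \forall Q\quad E_{c\sim Q}\bigl|l(c)-\hat l(c,S)\bigr|\le\sqrt{\frac{D(Q\|P)+\ln\frac1\delta+\ln(4\sqrt m)}{2m}} .$$

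The right side is smaller than the square root in (2).

## 6 Conclusion

McAllester's guarantee, for arbitrary concept classes and losses in $[0,1]$, follows from Hoeffding's lemma, one use of Markov's inequality, one use of Jensen's inequality, and rounding. In this proof the term $\ln m$ is the description length of the rounded gap, and the constant $2$ is the rounding error. Counting the possible values more carefully reduces $\ln m$ to about $\frac12\ln m$. The argument does not settle Maurer's question [11] of whether the logarithm can be removed altogether.
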